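# A BACKWARD PROOF OF THE ERROR BOUND FOR ONLINE QUANTIFICATION OF INPUT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeated reweighting and resampling lets a simulation study follow a posterior distribution while reusing its old outputs. Zhou and Liu (2018) bounded the finite-sample error of this procedure through a stability estimate for the Bayes update and an induction over all test functions. In this paper we give a proof that needs neither. We center the test function at the computed estimate and sum one scalar inequality backward in time. This yields their bound with constants that are never larger. We also recover their convergence results and show that their constants remain valid under adaptive restarting.

## 1 INTRODUCTION

When the input parameter of a stochastic simulation is learned from a stream of data, each observation changes the posterior distribution of the performance measure. Zhou and Liu (2018) follow these changes by reweighting and resampling $M$ parameter values together with their stored simulation outputs. Their main result, Theorem 1, bounds the mean error of the empirical posterior by an explicit multiple of $M^{-1/2}$. Their convergence results are deduced from it.

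The proofs of such bounds that we know fall into three groups. The first is forward induction, as in Crisan and Doucet (2002), whom Zhou and Liu follow. One estimates a difference of two quotients to show that the Bayes update is stable, and then propagates a bound over all test functions. The most concise version we know is in Rebeschini and van Handel (2015, Section 1.1); see also Law et al. (2015). The second builds an unnormalized particle measure, decomposes its error as a martingale, and returns to the normalized measure by a quotient estimate (e.g., Del Moral and Miclo 2000; Del Moral 2004; Schweizer 2012). The third telescopes the error through the nonlinear multi-step update maps and proves that these maps are stable (e.g., Del Moral and Guionnet 2001; Del Moral and Gerber 2026). Each group therefore has three tasks: bounding one sampling error, accumulating these errors, and controlling the effect of normalization.

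In this paper we arrange the argument so that the third task needs no separate estimate. The computed value $x$ makes the empirical mean of $\phi-x$ zero, and this remains true however the weights are normalized. When we trace that equation back to the prior, each normalizing constant appears as a multiplier in $(0,1]$ and can be discarded. What remains is the triangle inequality and the variance of a sample mean.

Viewing a ratio as the root of a linear equation is the device of Fieller (1954), which Owen (2025) applies to self-normalized importance sampling. Carrying a test function backward through the likelihoods is standard in the second and third groups, and the second is the closest to our argument. Our contribution is the combination that allows the normalizing constants to be dropped, which we have not seen elsewhere. Remark 2 gives the precise relation.

## 2 BACKWARD ANALYSIS FOR PARAMETRIC INPUT MODELS

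Let $F(\cdot;\theta)$, $\theta\in\Theta\subseteq\mathbb{R}^n$, be the input model, with density $p(\cdot|\theta)$ and prior $\pi_0$. The data $\xi_1,\xi_2,\ldots$ are held fixed, so expectations refer only to the randomness of the algorithm. Write $\langle\mu,f\rangle\triangleq\int f\,d\mu$ and $l_t(\theta)\triangleq p(\xi_{t+1}|\theta)$. The posteriors satisfy

$$\pi_{t+1}=\frac{l_t\,\pi_t}{\langle\pi_t,l_t\rangle}. \tag{1}$$

The performance measure is $H(\theta)\triangleq E[h(\xi_\theta)]$, where $\xi_\theta\sim F(\cdot;\theta)$. Its distribution under $\theta\sim\pi_t$ is denoted by $g_t$, with c.d.f. $G_t$.

### 2.1 Main Idea and Algorithm

The natural way to study the error is to center $\phi$ at its true mean and move forward in time. Every step then divides by the average likelihood of the current samples, which is random and may be very small. We center $\phi$ at its estimated mean and move backward. Every step then multiplies by that average, for which an upper bound is immediate. We apply this idea to the following algorithm.

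**Importance Sampling Resampling with Restarting (ISRR; Zhou and Liu 2018)**

- At stage $0$, draw $\theta_0^1,\ldots,\theta_0^M$ i.i.d. from $\pi_0$. Let $\hat H_0^i$ be the average of $N$ independent simulation outputs at $\theta_0^i$.
- At stage $t+1$, do the following.
  1. **Importance sampling**: set $w_t^i=l_t(\theta_t^i)/\sum_j l_t(\theta_t^j)$.
  2. **Resampling**: draw $M$ pairs $(\theta_{t+1}^i,\hat H_{t+1}^i)$ independently, choosing $(\theta_t^j,\hat H_t^j)$ with probability $w_t^j$.
  3. **Restarting**: if the sample variance of the parameters is below a fixed fraction of the variance of $\pi_{t+1}$, replace all pairs by repeating stage $0$ with $\pi_{t+1}$ in place of $\pi_0$.
  4. **Quantification**: report the order statistics $\hat H_{t+1}^{(\lceil Mu\rceil)}$ for $u=\alpha/2$ and $u=1-\alpha/2$.

As in Zhou and Liu (2018), the theorems concern the algorithm without Step 3. Remark 1 restores that step.

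### 2.2 Error Bounds and Asymptotic Convergence

All functions below are measurable, and $\|\cdot\|$ is the supremum norm. Define the empirical distributions and the sampling errors by

$$\hat\pi_t\triangleq\frac1M\sum_{i=1}^M\delta_{\theta_t^i},\qquad \hat\pi_{t+1|t}\triangleq\frac{l_t\,\hat\pi_t}{\langle\hat\pi_t,l_t\rangle},\qquad \Delta_t\triangleq\hat\pi_t-\hat\pi_{t|t-1}, \tag{2}$$

with $\hat\pi_{0|-1}\triangleq\pi_0$. The constants of Zhou and Liu are

$$\gamma_t\triangleq\frac{2\|l_t\|}{\langle\pi_t,l_t\rangle},\qquad c_{t+1|t}\triangleq\sum_{j=0}^t\prod_{i=j}^t\gamma_i,\qquad c_{t+1}\triangleq c_{t+1|t}+1,\qquad c_0\triangleq1.$$

We number the theorems and corollaries as they do. We also use their assumption, without its continuity requirements.

**Assumption 1**

(i) Each $l_t$ is bounded and strictly positive.

(ii) $H$ is bounded, and $\sigma\triangleq\sup_\theta \mathrm{std}(h(\xi_\theta))<\infty$.

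The only probabilistic fact needed for the main theorem is the usual bound for a sample mean.

**Lemma 1** For every $s\ge0$ and every bounded nonrandom $f$, we have $E|\langle\Delta_s,f\rangle|\le\|f\|/\sqrt M$.

*Proof.* Given the earlier stages, $\langle\Delta_s,f\rangle$ is the average of $M$ independent centered variables, each of variance at most $\|f\|^2$. Hence $(E|\langle\Delta_s,f\rangle|)^2\le E[\langle\Delta_s,f\rangle^2]\le\|f\|^2/M$. □

We now prove the main theorem.

**Theorem 1** Under Assumption 1(i), for all $t\ge0$, $M\ge1$ and bounded $\phi$,

$$E\left|\langle\hat\pi_{t+1|t}-\pi_{t+1},\phi\rangle\right|\le b_t\frac{\|\phi\|}{\sqrt M},\qquad E\left|\langle\hat\pi_{t+1}-\pi_{t+1},\phi\rangle\right|\le (b_t+1)\frac{\|\phi\|}{\sqrt M},$$

where $b_t\triangleq(t+1)2^{-t}\prod_{i=0}^t\gamma_i$. Since $t+1\le2^t$, the bounds hold in particular with the constants $c_{t+1|t}$ and $c_{t+1}$.

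*Proof.* Rescaling $l_s$ changes neither the distributions nor $\gamma_s$, so take $\|l_s\|=1$ for all $s$. Let $x\triangleq\langle\hat\pi_{t+1|t},\phi\rangle$. For $0\le s\le t+1$, put

$$f_s\triangleq l_s\cdots l_t\,(\phi-x),\qquad a_s\triangleq\langle\hat\pi_{s|s-1},f_s\rangle,$$

where an empty product is $1$. Then $a_{t+1}=0$, and (1) gives $a_0=z\,(\langle\pi_{t+1},\phi\rangle-x)$ with $z\triangleq\prod_{s=0}^t\langle\pi_s,l_s\rangle$. By (2), for $s\le t$,

$$a_s+\langle\Delta_s,f_s\rangle=\langle\hat\pi_s,l_sf_{s+1}\rangle=\langle\hat\pi_s,l_s\rangle\,a_{s+1}. \tag{3}$$

As $0<\langle\hat\pi_s,l_s\rangle\le1$, we get $|a_s|-|a_{s+1}|\le|\langle\Delta_s,f_s\rangle|$. Summing over $s$ gives, on every sample path,

$$z\,|x-\langle\pi_{t+1},\phi\rangle|\le\sum_{s=0}^t|\langle\Delta_s,f_s\rangle|=\sum_{s=0}^t\big|\langle\Delta_s,l_s\cdots l_t\phi\rangle-x\langle\Delta_s,l_s\cdots l_t\rangle\big|. \tag{4}$$

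The test functions in the last sum are nonrandom and $|x|\le\|\phi\|$, so by Lemma 1 each summand has mean at most $2\|\phi\|/\sqrt M$. This proves the first bound, because $2(t+1)/z=b_t$. The second follows by adding $\langle\Delta_{t+1},\phi\rangle$ and applying Lemma 1 to it. □

The remaining results are consequences of this bound. Say that random distributions $\mu_k$ converge *weakly in mean* to $\mu$ if $E|\langle\mu_k-\mu,\phi\rangle|\to0$ for every bounded continuous $\phi$.

**Corollary 2** Under Assumption 1(i), for each fixed $t$, both $\hat\pi_{t+1|t}$ and $\hat\pi_{t+1}$ tend to $\pi_{t+1}$ weakly in mean as $M\to\infty$.

*Proof.* The constant $b_t$ does not depend on $M$. □

Next we pass from the parameters to the distribution of the stored outputs, $\tilde g_t\triangleq\frac1M\sum_i\delta_{\hat H_t^i}$. We split the error in the same way as Zhou and Liu.

**Theorem 3** Under Assumption 1, for every bounded $K$-Lipschitz $\varphi:\mathbb R\to\mathbb R$,

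$$E|\langle\tilde g_t-g_t,\varphi\rangle|\le\frac{c_t\|\varphi\circ H\|}{\sqrt M}+\frac{K\sigma}{\sqrt N}.$$

For fixed $t$, the left side tends to zero as $M,N\to\infty$ whenever $\varphi$ is bounded and continuous $g_t$-almost everywhere. In particular, $\tilde g_t\to g_t$ weakly in mean.

*Proof.* For Lipschitz $\varphi$,

$$|\langle\tilde g_t-g_t,\varphi\rangle|\le|\langle\hat\pi_t-\pi_t,\varphi\circ H\rangle|+\frac KM\sum_{i=1}^M|\hat H_t^i-H(\theta_t^i)|.$$

Theorem 1 bounds the mean of the first term; for $t=0$, use Lemma 1. For the second term, condition on all parameter samples and resampling indices. These are generated without using the simulation outputs, so $\hat H_t^i$ is conditionally an average of $N$ independent outputs at $\theta_t^i$. Thus $E|\hat H_t^i-H(\theta_t^i)|\le\sigma/\sqrt N$.

For general $\varphi$, let $\varphi_k^-(y)\triangleq\inf_v\{\varphi(v)+k|y-v|\}$ and $\varphi_k^+(y)\triangleq\sup_v\{\varphi(v)-k|y-v|\}$. These functions are $k$-Lipschitz and bounded by $\|\varphi\|$. They enclose $\varphi$ and converge to it at its continuity points. Consequently

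$$\limsup_{M,N\to\infty}E|\langle\tilde g_t-g_t,\varphi\rangle|\le\langle g_t,\varphi_k^+-\varphi_k^-\rangle,$$

and the right side tends to zero as $k\to\infty$ by bounded convergence. □

For the credible interval, we make explicit that its endpoints are uniquely determined. We call $q$ the *unique $u$-quantile* of $g_t$ if $G_t(y)<u<G_t(y')$ whenever $y<q<y'$.

**Corollary 4** Under Assumption 1, fix $t$ and $u\in(0,1)$, and let $q$ be the unique $u$-quantile of $g_t$. Then $\hat H_t^{(\lceil Mu\rceil)}\to q$ in mean as $M,N\to\infty$. The choices $u=\alpha/2$ and $u=1-\alpha/2$ give convergence of the interval in Step 4.

*Proof.* Write $\hat q\triangleq\hat H_t^{(\lceil Mu\rceil)}$, and take continuity points $y<q<y'$ of $G_t$. Theorem 3, applied to the indicators of $(-\infty,y]$ and $(-\infty,y']$, gives $Pr(y<\hat q\le y')\to1$. Hence $\hat q\to q$ in probability. At least $M\min(u,1-u)$ of the values $|\hat H_t^i|$ are no smaller than $|\hat q|$, so $E[\hat q^2]\le(\|H\|^2+\sigma^2)/\min(u,1-u)$. Uniform integrability now gives convergence in mean. □

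**Remark 1:** The two error bounds, with constants $c_{t+1|t}$ and $c_{t+1}$, also hold for the outputs of Steps 1 and 2 when restarting is included. The last restarting time depends on the samples, so conditioning on it would change their distribution. The pathwise argument avoids this conditioning.

Keep the notation of the proof of Theorem 1, with $\hat\pi_s$ denoting the output of Step 2. For each $j\ge1$, draw in advance the sample from $\pi_j$ that a restart at stage $j$ would use, and call its empirical distribution $\pi_j^*$. The proof of Lemma 1 applies both to $\Delta_s$ and to $\pi_j^*-\pi_j$. Put $z_j\triangleq\prod_{s=j}^t\langle\pi_s,l_s\rangle\ge z$.

On a path with no restart in stages $1,\ldots,t$, inequality (4) holds. Otherwise, let $r$ be the last such restart. Then (3) holds for $r<s\le t$, and at $s=r$ it is replaced by

$$z_r(\langle\pi_{t+1},\phi\rangle-x)+\langle\pi_r^*-\pi_r,f_r\rangle=\langle\pi_r^*,l_r\rangle\,a_{r+1}.$$

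Summing as before, we find that on every path

$$|x-\langle\pi_{t+1},\phi\rangle|\le\frac1z\sum_{s=0}^t|\langle\Delta_s,f_s\rangle|+\sum_{j=1}^t\frac1{z_j}|\langle\pi_j^*-\pi_j,f_j\rangle|.$$

Each absolute value on the right has mean at most $2\|\phi\|/\sqrt M$, as in (4). Since $b_t\le\prod_{i=0}^t\gamma_i$ and $2/z_j\le\prod_{i=j}^t\gamma_i$, the resulting constant is at most $c_{t+1|t}$. Step 2 adds $1$, giving $c_{t+1}$.

After Step 3 the empirical distribution is $\hat\pi_{t+1}$ or $\pi_{t+1}^*$, so its constant is at most $c_{t+1}+1$. The restarting rule does not use the simulation outputs. Hence Theorem 3, with $c_t+1$ in place of $c_t$, and Corollary 4 hold for the full algorithm by the same proofs.

**Remark 2:** If the multipliers in (3) are kept, iteration gives

$$a_0=-\sum_{s=0}^tZ_s\langle\Delta_s,f_s\rangle,\qquad Z_s\triangleq\prod_{i<s}\langle\hat\pi_i,l_i\rangle.$$

This is the classical decomposition of the unnormalized particle error (Del Moral and Miclo 2000; Del Moral 2004), evaluated at the random function $\phi-x$. For $t=0$ it is the usual identity for the error of a ratio.

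The classical route bounds the errors of $Z_{t+1}\hat\pi_{t+1|t}$ and of its total mass, and then compares two quotients. Centering at $x$ first makes the terminal term vanish, so the unnormalized process, its martingale structure and the final comparison can all be omitted. Relative to forward induction, the one-line identity (3) replaces both the stability lemma and the induction hypothesis over test functions.

We claim a simpler proof, and not a best constant. The martingale route, through orthogonality of its increments, improves the factor $t+1$ in $b_t$ to $\sqrt{t+1}$.

## 3 NUMERICAL EXAMPLE

We compare the constants in a case that can be solved exactly. Let $\pi_0$ be uniform on $\{-1,1\}$, let $\phi(\theta)=\theta$, and let every likelihood be constant. Then $\gamma_s=2$, so $c_{t+1|t}=2^{t+2}-2$ and $b_t=2(t+1)$.

The error after Step 1 of stage $t+1$ is $m_t\triangleq\langle\hat\pi_t,\phi\rangle$. We have $E[m_0^2]=1/M$ and $E[1-m_{s+1}^2\mid m_s]=(1-1/M)(1-m_s^2)$. Therefore $E[m_t^2]=1-(1-1/M)^{t+1}$, and $ME[m_t^2]\to t+1$ as $M\to\infty$.

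Table 1: Error constants for constant likelihoods.

| $t$ | $c_{t+1\mid t}$ | $b_t$ | $\lim_{M\to\infty}(ME[m_t^2])^{1/2}$ |
|---|---|---|---|
| 0 | 2 | 2 | 1 |
| 3 | 30 | 8 | 2 |
| 8 | 1022 | 18 | 3 |
| 24 | 67108862 | 50 | 5 |

The gap between the two constants in Table 1 reflects the structure of the proofs. The stability lemma doubles each sampling error at every subsequent update, whereas (4) doubles it once. For informative data, $b_t$ can still grow exponentially through the factor $1/z$.

## 4 CONCLUSIONS

We proved the finite-sample bound of Zhou and Liu (2018) at full strength by centering the test function at its estimate and summing a scalar inequality backward in time. The proof has two features. It is elementary, since normalization enters only through $\langle\hat\pi_s,l_s\rangle\le\|l_s\|$. It is also pathwise until its last step, which lets it cover restarts at random times. A natural next question is whether (3) can guide the choice of a restarting rule.
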